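# A spectral residual bound for proximal-stabilized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the outer loop of proximal-stabilized interior point methods for Semidefinite Programming (SDP), that is, the primal–dual proximal point method with a fixed regularization $\rho$. On a linear system its residual is described by the singular values of the matrix. We prove that an upper bound of the same form holds for every SDP. Given a problem of order $n$ and a reference point, there are at most $M$ numbers $\sigma>0$ such that, for all $\rho$, all starting points and all $k$, the $k$-th exact iterate has residual at most
$$KR_k\Big(\frac{\rho}{k}+\sum_{\sigma\le\rho}\sigma\, e^{-k\sigma^2/(K\rho^2)}\Big).$$
Here $R_k$ is the largest distance from the reference point reached so far. The numbers $\sigma$ depend on the data, whereas $K$ and $M$, which we do not make explicit, depend only on $n$. No rank, Slater, strict complementarity or solvability assumption is needed. For linear programs, and for SDPs with bounded and uniformly nondegenerate iterates, one explicit $\sigma$ suffices once $k\ge\rho^2/\sigma^2$, and $K$ is then an absolute constant. For linear programs this bound is sharp for every nonzero constraint matrix, up to absolute constants in the factor and in the exponent.

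**Keywords** Semidefinite programming · Proximal point method · Primal–dual regularization · Last-iterate complexity · Semi-algebraic geometry

**Mathematics Subject Classification** 90C22 · 90C05 · 90C25 · 47H05 · 14P10

## 1 Introduction

Regularization allows an Interior Point Method (IPM) to handle SDP data without pre-processing. Cipolla and Gondzio [7] obtain it by placing the IPM inside the Proximal Point Method (PPM) [22], with parameters that remain fixed. They report that the resulting solver copes with numerically rank deficient constraints, and that conditioning has little effect on its iteration count.

Their complexity analysis concerns the inner solver, and it gives no rate for the outer loop. The cost of regularization is paid in that loop. This paper describes how the cost depends on the data and on the amount of regularization.

### 1.1 Motivations and problem statement

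As in [7], the problem is
$$\min_{X\in\mathscr S^n}\ \frac h2X\bullet X+C\bullet X\quad\text{s.t.}\quad \mathscr AX=\mathbf b,\ \ X\succeq0, \tag{1}$$
where $h\ge0$ and $\mathscr A:\mathscr S^n\to\mathbb R^m$ is linear. The dual variables are $\mathbf y$ and $S$, and we write $z=(X,\mathbf y)$.

An exact proximal step with regularization $\rho$ returns a complementary pair $X_k,S_k\succeq0$. Its only defect is the vector $v_k$ of dual and primal infeasibilities. If a primal–dual solution $z^*$ exists, then $\|v_k\|\le\rho\|z_0-z^*\|/\sqrt k$ [6]. For general monotone operators the order $k^{-1/2}$ is tight, already in the plane [13].

Much more can be said when $h=0$ and the conic constraint is inactive. The iteration is then linear, and a unit error along a singular value $\sigma$ of $\mathscr A$ leaves the residual
$$\sigma\,(1+\sigma^2/\rho^2)^{-k/2}. \tag{2}$$
Singular values below $\rho/k$ are harmless, and so are those well above $\rho/\sqrt k$. Only the band in between can produce a residual much larger than $\rho/k$.

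When the cone is active, the relevant operators are the restrictions of $\mathscr A$ to faces. The semidefinite cone has a continuum of faces, and the singular values of these restrictions can fill an interval reaching down to zero, even if $\mathscr A$ has orthonormal rows. Moreover, error bounds for SDP are only Hölderian, with exponents that can be exponentially small in $n$ [23]. We ask whether any bound of the form (2) survives.

### 1.2 Contribution and related literature

Fix a reference point $\bar z$ and let $R_k:=\max_{0\le i\le k}\|z_i-\bar z\|$. Our main result (Theorem 1 and Corollary 1) provides a set $\Omega$ of at most $M$ positive numbers such that
$$\|v_k\|\le KR_k\Big(\frac\rho k+\sum_{\sigma\in\Omega,\ \sigma\le\rho}\sigma\exp\Big(-\frac{k\sigma^2}{K\rho^2}\Big)\Big) \tag{3}$$
for all $\rho$, $z_0$ and $k$. The set $\Omega$ depends on the problem and on $\bar z$, and plays the role of the singular values in (2). The constants $K$ and $M$ depend only on $n$. The problem may be degenerate or infeasible, or may have a duality gap.

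For each $k$, it follows that $\|v_k\|\le(M+1)K\rho R_k/k$ for all $\rho$ outside a set of logarithmic measure at most $M\ln k$. The order $1/k$ is the one achieved by optimal accelerated proximal schemes [16, 21].

The proof gives no explicit value for $K$ or $M$. In Sect. 6 we give a second argument, with absolute constants, for linear programs and for SDPs with bounded and uniformly nondegenerate iterates. Section 7 shows that the bound for linear programs is sharp, and that for SDP the set $\Omega$ cannot depend on $\mathscr A$ alone.

Known improvements of the $k^{-1/2}$ bound for unaccelerated methods use additional structure. Examples are subdifferential operators [6] and smoothness of one term in a splitting [8]. Rates derived from error bounds [5, 18] apply to semi-algebraic problems, but their constants depend on the instance. For SDP, local linear convergence and sublinear examples for the primal–dual hybrid gradient method are studied in [14], and long slow phases of first-order methods in [15]. For linear programming, the closest works are [2, 19], which bound convergence through sharpness constants and a two-stage analysis. We are not aware of a bound such as (3), with constants that are uniform over the data.

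Several ideas are borrowed. Comparing neighbouring scales to obtain a $1/k$ estimate goes back to Bénilan and Crandall [4], for homogeneous operators. Summing along a semi-algebraic curve of bounded variation is the mechanism of Kurdyka's theorem [17]. The hypothesis of Theorem 2 is a relative of angle-boundedness [3], and we verify it for linear programs using Dikin's theorem on weighted least squares [9].

### 1.3 Notation

$\mathscr S^n$ denotes the symmetric matrices of order $n$, with $X\bullet Y=\operatorname{tr}(XY)$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$.

A *dyadic integer* is one of $1,2,4,\dots$ A *scale* is a number $s=2^l$ with $l\in\mathbb Z$. We put $\log^+x=\max\{0,\log_2x\}$.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$. The quantities on which $c$ may depend are specified in each section.

## 2 Computational framework

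For $X\succeq0$, the saddle operator of (1) is
$$T(X,\mathbf y):=\{(hX+C-\mathscr A^T\mathbf y-S,\ \mathscr AX-\mathbf b)\ :\ S\succeq0,\ X\bullet S=0\},$$
and it is empty otherwise. It is maximal monotone, and its zeros are the primal–dual solutions [7].

For points $p=(z,v)$ and $p'=(z',v')$ in the graph of any monotone operator, let
$$q(p,p'):=\langle z-z',v-v'\rangle\ge0.$$
For the saddle operator, $q(p,p')=h\|X-X'\|^2+X\bullet S'+X'\bullet S$.

### 2.1 Proximal point method

An *orbit* is a sequence $z_0,z_1,\dots$ such that
$$v_k:=\rho(z_{k-1}-z_k)\in T(z_k),\qquad k\ge1. \tag{4}$$
We put $p_k:=(z_k,v_k)$. For maximal monotone $T$, we have $z_k=\mathscr Pz_{k-1}$, where $\mathscr P=(I+T/\rho)^{-1}$ is nonexpansive [22].

**Remark 1** The method of [7] allows different primal and dual parameters $\rho$ and $\delta$. The substitution $X\mapsto(\rho/\delta)^{1/4}X$, $\mathbf y\mapsto(\delta/\rho)^{1/4}\mathbf y$ turns it into (4), with parameter $\sqrt{\rho\delta}$, for a problem with the same $\mathscr A$. Our results therefore cover every fixed ratio $\rho/\delta$, in the rescaled norms.

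In the rest of this section, $T$ is any monotone operator.

**Definition 1** Let $0<\varepsilon\le4\rho D$. An *$(\varepsilon,D)$-block* is a finite set $I$ of consecutive positive integers such that
$$\varepsilon/2\le\|v_a\|\le\varepsilon\quad\text{and}\quad\|z_a-\bar z\|\le D\qquad\text{for all }a\in I.$$

Given a block, let $J$ be the least dyadic integer not smaller than $16\rho D/\varepsilon$, and let $I':=\{a\in I:a-2J\in I\}$. We use the backward averages
$$u_j(a):=\frac1j\sum_{c=0}^{j-1}v_{a-c}=\frac\rho j(z_{a-j}-z_a).$$
Then
$$J\le32\rho D/\varepsilon,\qquad |I|\le|I'|+2J,\qquad\|u_J(a)\|\le\varepsilon/8\quad\text{for }a\in I'. \tag{5}$$
Also, $\|z_a-z_b\|\le|a-b|\,\varepsilon/\rho$ for $a,b\in I$.

**Lemma 1** *The following statements hold.*

1. *For every $(\varepsilon,D)$-block $I$ and every $\ell\ge0$,*
$$\sum_{a:\ a,\,a-\ell\in I}\big(2\rho\,q(p_a,p_{a-\ell})+\|v_a-v_{a-\ell}\|^2\big)\le\ell^2\varepsilon^2. \tag{6}$$
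2. *If $v_k\ne0$, then $\{1,\dots,k\}$ is a disjoint union of $(2^l\|v_k\|,R_k)$-blocks, with at most one block for each integer $l\ge1$.*

*Proof* By (4), the summand in (6) equals
$$\rho^2\|z_{a-1}-z_{a-1-\ell}\|^2-\rho^2\|z_a-z_{a-\ell}\|^2.$$
The sum telescopes. With $b=\min I$, it is at most $\rho^2\|z_{b-1+\ell}-z_{b-1}\|^2\le\ell^2\varepsilon^2$.

For $\ell=1$, the same identity shows that $\|v_a\|$ is nonincreasing. Hence the indices $a\le k$ with $2^{l-1}\|v_k\|\le\|v_a\|<2^l\|v_k\|$ are consecutive. If there are any, then $2^l\|v_k\|\le2\|v_1\|\le4\rho R_k$. □

It therefore suffices to bound the length of a block.

## 3 Triangles in the graph of a monotone operator

A block can be long only if the orbit circles many times while dissipating little. We now describe this situation using three points of the graph. Throughout Sects. 3–5, $T$ is monotone on $\mathbb R^N$, and
$$\beta:=\frac1{100(N+1)^2},\qquad\lambda:=\frac\beta{16}.$$

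For $p=(z,v)$ and $p'=(z',v')$, let $[p,p']:=\langle z,v'\rangle+\langle z',v\rangle$. Expanding both sides gives
$$[p'-p,\ r'-r]=q(p',r)+q(p,r')-q(p,r)-q(p',r'). \tag{7}$$
We call $p$ and $p'$ *$(\alpha,\gamma)$-close* if $\|z-z'\|\le\alpha$ and $\|v-v'\|\le\gamma$.

**Lemma 2** *Let all the points below belong to the graph of $T$.*

1. *If $p'$ is $(\alpha,\gamma)$-close to $p$, and $r'$ is $(\alpha,\gamma)$-close to $r$, then*
$$q(p',r)\le q(p,r)+q(p',r')+2\alpha\gamma.$$
2. *Let $(p^0,p^1,p^2)$ and $(\hat p^0,\hat p^1,\hat p^2)$ be triples, with $q\le\eta$ on all pairs within each triple. If every $\hat p^i$ is $(\alpha,\gamma)$-close to $p^i$, then*
$$\big|[p^1-p^0,\ \hat p^2-\hat p^0]\big|\le4\eta+4\alpha\gamma.$$

*Proof* Item 1 follows from (7) and $q(p,r')\ge0$. It implies $0\le q(\hat p^i,p^l)\le2\eta+2\alpha\gamma$ for all $i,l$. A second use of (7) gives item 2. □

**Definition 2** Let $t,\varepsilon,D,\theta>0$. Three points $p^i=(z^i,v^i)$, $i=0,1,2$, of the graph of $T$ form a *$(t,\varepsilon,D,\theta)$-triangle* if, for all $i,l$:

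- (T1) $\|z^i-\bar z\|\le D$, $\ \|v^i\|\le\varepsilon$ and $\|z^i-z^0\|\le t\varepsilon$;
- (T2) $|\langle z^1-z^0,v^2-v^0\rangle|\ge\lambda t\varepsilon^2$;
- (T3) $\theta D\,q(p^i,p^l)\le t^2\varepsilon^3$.

Its *shape* is the vector
$$\Big(\frac{z^1-z^0}{t\varepsilon},\ \frac{z^2-z^0}{t\varepsilon},\ \frac{v^0}\varepsilon,\ \frac{v^1}\varepsilon,\ \frac{v^2}\varepsilon\Big).$$

The model is a rotation with speed $\varepsilon$ and frequency $1/t$. A larger $\theta$ means less dissipation. The definition does not involve $\rho$. Conditions (T1) and (T2) imply
$$t\varepsilon\le4D/\lambda. \tag{8}$$

The next lemma shows that monotonicity prevents the frequency of a nearly lossless rotation from varying freely.

**Lemma 3** *Let $s,\theta>0$ and $L\ge1$. Suppose that a $(t,\varepsilon(t),D(t),\theta)$-triangle is given for every $t\in[s,2s]$. Assume that, on this interval:*

- *$\varepsilon(\cdot)$ is monotone;*
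- *each of $\varepsilon(\cdot)$ and $D(\cdot)$ varies by a factor of at most $L$;*
- *the shape has total variation at most $\lambda/64$.*

*Let $V$ be the total variation of $(z^0,z^1,z^2)$ on $[s,2s]$. Then*
$$\theta D(s)\lesssim s\,\varepsilon(s)+V,$$
*with a constant that depends only on $N$ and $L$.*

*Proof* We may assume $V<\infty$. Write $\bar\varepsilon=\varepsilon(s)$ and $\bar D=D(s)$. In all the given triangles, $q\le\eta:=4L^4s^2\bar\varepsilon^3/(\theta\bar D)$.

Divide $[s,2s]$ into $\nu\ge1$ equal parts. On some part $[t,\hat t]$, the variations of the shape, of $(z^0,z^1,z^2)$ and of $\varepsilon$ are each at most $4/\nu$ times their totals. Indeed, each requirement fails on fewer than $\nu/4$ parts. We mark the quantities at $\hat t$ with a hat.

The shapes at $t$ and $\hat t$ differ by at most $\lambda/(16\nu)$. Corresponding vertices are therefore $(\alpha,\gamma)$-close, with $\alpha=4V/\nu$ and $\gamma=5L\bar\varepsilon/\nu$.

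Put $\xi_i=(z^i-z^0)/(t\varepsilon)$ and $\psi_i=(v^i-v^0)/\varepsilon$. Then
$$\|\xi_i\|\le1,\qquad\|\psi_i\|\le2,\qquad\|\hat\xi_i-\xi_i\|\le\frac\lambda{16\nu},\qquad\|\hat\psi_i-\psi_i\|\le\frac\lambda{8\nu}.$$
Apply Lemma 2(2), first to two copies of the triangle at $t$, and then to the triangles at $t$ and $\hat t$. This gives
$$t\varepsilon^2\big|\langle\xi_1,\psi_2\rangle+\langle\xi_2,\psi_1\rangle\big|\le4\eta,\qquad\varepsilon\hat\varepsilon\,\big|t\langle\xi_1,\hat\psi_2\rangle+\hat t\langle\hat\xi_2,\psi_1\rangle\big|\le4\eta+4\alpha\gamma.$$
Now consider the identity
$$\begin{aligned}(\hat t-t)\langle\xi_1,\psi_2\rangle={}&\hat t\big(\langle\xi_1,\psi_2\rangle+\langle\xi_2,\psi_1\rangle\big)-\big(t\langle\xi_1,\hat\psi_2\rangle+\hat t\langle\hat\xi_2,\psi_1\rangle\big)\\&+t\langle\xi_1,\hat\psi_2-\psi_2\rangle+\hat t\langle\hat\xi_2-\xi_2,\psi_1\rangle.\end{aligned}$$
By (T2), the left-hand side has modulus at least $\lambda s/\nu$. The last two terms contribute at most $\lambda s/(2\nu)$. Hence there is $c_1=c_1(N,L)$ such that, for every $\nu\ge1$,
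$$\frac1\nu\le c_1\Big(\frac{s\bar\varepsilon}{\theta\bar D}+\frac V{s\bar\varepsilon\nu^2}\Big).$$
For $\nu=\lfloor2c_1V/(s\bar\varepsilon)\rfloor+1$, the last term is at most $1/(2\nu)$. Thus
$$\theta\bar D\le2c_1s\bar\varepsilon\nu\le2c_1s\bar\varepsilon+4c_1^2V.\qquad\square$$

## 4 Exceptional scales

A family $\{T_\pi\}$ of monotone operators on $\mathbb R^N$ is *semi-algebraic* if the set $\{(\pi,z,v):v\in T_\pi(z)\}$ is semi-algebraic. In Sects. 4 and 5 we fix such a family. Constants may depend on the family, but on nothing else.

We use two standard facts [10, Chs. 2, 3 and 6].

- **(F1)** Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic. A semi-algebraic set-valued map with nonempty values has a semi-algebraic selection.
- **(F2)** Let $g(\pi,t)$ be a real semi-algebraic function, defined for $t>0$. There is a number $d$ such that, for every $\pi$, removing at most $d$ points from $(0,\infty)$ leaves intervals on which $g(\pi,\cdot)$ is continuous and monotone.

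In particular, the total variation of $g(\pi,\cdot)$ is at most a fixed multiple of $\sup_t|g(\pi,t)|$.

**Lemma 4** *Let $g(\pi,t)>0$ be semi-algebraic. There is $L$ with the following property. For every $\pi$ and all but at most $L$ scales $s$, the function $g(\pi,\cdot)$ is monotone on $[s,2s]$ and varies there by a factor of at most $L$.*

*Proof* The graph of $g$ is described by sign conditions on finitely many polynomials in $(\pi,t,g)$. Fix $\pi$, and multiply those polynomials that do not vanish identically in $(t,g)$. The product is a nonzero polynomial $\sum c_{ij}t^ig^j$ of bounded degree. It vanishes on the graph of $g(\pi,\cdot)$, because this graph has empty interior.

At each $t$, the largest monomial of this polynomial is therefore within a bounded factor of another one, in absolute value. There are two possibilities.

- The two monomials have the same power of $g$. Then $\ln t$ lies in one of boundedly many intervals of bounded length.
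- They have different powers of $g$. Then $\ln g$ is within a bounded distance of one of boundedly many affine functions of $\ln t$, all with bounded slope.

Discard the boundedly many scales $s$ for which $[s,2s]$ contains a point of the first kind, or a point removed in (F2). For any other scale, the image of $[s,2s]$ under $\ln g$ is an interval. It is covered by boundedly many intervals of bounded length, so its length is bounded. □

For a scale $s$, let $\theta_s(\varepsilon,D)$ be the supremum of those $\theta$ for which a $(t,\varepsilon,D,\theta)$-triangle exists for every $t\in[s,2s]$. We put $\theta_s(\varepsilon,D)=0$ if there is no such $\theta$.

**Proposition 1** *There is $M$ such that, for every $\pi$ and $\bar z$, some set $\mathscr E$ of at most $M$ scales satisfies*
$$\sum_{s\notin\mathscr E}\theta_s(\varepsilon,D)\lesssim1\qquad\text{for all }\varepsilon,D>0.$$

*Proof* We first bound each term, and then the sum. By the *trivial triple* we mean three copies of $(\bar z,0)$.

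*Step 1.* Using (F1), choose $\varepsilon$, $D$ and a $(t,\varepsilon,D,\theta)$-triangle as semi-algebraic functions of $(\pi,\bar z,\theta,t)$, whenever such a choice exists. Otherwise take $\varepsilon=D=1$ and the trivial triple.

All coordinates of the shape, and of the vectors $(z^i-\bar z)/D$, are bounded by $1$. By (F2) and Lemma 4, there are $M$ and $L$, *independent of $\theta$*, with the following property. For each $(\pi,\bar z,\theta)$, and for all but $M$ scales $s$, on the interval $[s,2s]$:

- $\varepsilon$ and $D$ are monotone and vary by a factor of at most $L$;
- the shape has variation at most $\lambda/64$;
- the vectors $(z^i-\bar z)/D$ have variation at most $1$.

On such an interval, $(z^0,z^1,z^2)$ has variation $V\lesssim D(s)$. If triangles exist for every $t$ in the interval, Lemma 3 and (8) give $\theta\le\theta_*$, where $\theta_*>0$ depends only on the family.

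Let $\mathscr E$ consist of the scales excluded for $\theta=2\theta_*$. If $s\notin\mathscr E$, then some $t\in[s,2s]$ admits no $(t,\varepsilon,D,2\theta_*)$-triangle, whatever $\varepsilon$ and $D$ are. A triangle remains one when $\theta$ is decreased. Hence $\theta_s(\varepsilon,D)\le2\theta_*$.

*Step 2.* Define
$$\vartheta(t):=\min\big\{2\theta_*,\ \sup\{\theta:\text{a }(t,\varepsilon,D,\theta)\text{-triangle exists}\}\big\},$$
with $\sup\emptyset=0$. As a semi-algebraic function of $(\pi,\bar z,\varepsilon,D,t)$, choose a $(t,\varepsilon,D,\vartheta(t)/2)$-triangle if $\vartheta(t)>0$, and the trivial triple otherwise.

Fix all the arguments except $t$. By (F2), the shape has total variation $\lesssim1$ on $(0,\infty)$. Likewise, the variations $V_s$ of $(z^0,z^1,z^2)$ on the intervals $[s,2s]$ satisfy $\sum_sV_s\lesssim D$.

Consider the scales $s\notin\mathscr E$ with $\theta_s:=\theta_s(\varepsilon,D)>0$. On $[s,2s]$ we have $\vartheta\ge\theta_s$, so the chosen triples are $(t,\varepsilon,D,\theta_s/2)$-triangles. The shape has variation above $\lambda/64$ for only boundedly many of these scales, and each of them contributes at most $2\theta_*$ to the sum.

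For the remaining scales, Lemma 3 with $L=1$ gives $\theta_sD\lesssim s\varepsilon+V_s$. By (8), the numbers $s\varepsilon$ sum to at most $8D/\lambda$. This proves the claim. □

## 5 Convergence and complexity

We now find triangles along an orbit. The next lemma uses finite dimensionality to locate a time lag at which the velocity turns.

**Lemma 5** *Let $J$ be a dyadic integer, and let $w_0,\dots,w_{2J-1}\in\mathbb R^N$ have norm at most $1$. Put $u_j=\frac1j\sum_{c<j}w_c$. If $\|w_0\|\ge1/2$ and $\|u_J\|\le1/8$, then there are dyadic integers $j\le J$ and $i\le2j$ such that*
$$|\langle u_j,u_i-w_0\rangle|>\beta.$$

*Proof* Suppose not, and put $g_j=\langle u_j,w_0\rangle$. Then $g_1\ge1/4$ and $g_J\le1/8$. For $2j\le J$, both $g_j$ and $g_{2j}$ are within $\beta$ of $\langle u_j,u_{2j}\rangle$, so $|g_j-g_{2j}|\le2\beta$.

Let $\Delta=1/(8(N+1))$, and let $\gamma_l=1/4-l\Delta$ for $l=0,\dots,N+1$. Let $j_l$ be the least dyadic integer with $g_{j_l}\le\gamma_l$. Then $j_0\le\dots\le j_{N+1}\le J$ and $|g_{j_l}-\gamma_l|\le2\beta$. Consequently
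$$\big|\langle u_{j_l},u_{j_{l'}}\rangle-\gamma_{\max\{l,l'\}}\big|\le3\beta.$$
The Gram matrix of the $N+1$ vectors $u_{j_{l-1}}-u_{j_l}$ thus differs from $\Delta$ times the identity by at most $12\beta$ in each entry. Since $12\beta(N+1)<\Delta$, it is nonsingular. This is impossible in $\mathbb R^N$. □

**Proposition 2** *Let $\mathscr E$ be as in Proposition 1. Every $(\varepsilon,D)$-block $I$ satisfies*
$$|I|\lesssim\frac{\rho D}\varepsilon+\sum_{s\in\mathscr E,\ 1/\rho\le s\le128D/\varepsilon}(\rho s)^2.$$

*Proof* For each $a\in I'$, apply Lemma 5 to $w_c=v_{a-c}/\varepsilon$; this is allowed by (5). We obtain dyadic integers $j\le J$ and $i\le2j$ such that
$$\frac1i\sum_{c<i}|E(a,c)|>\beta e_j, \tag{9}$$
where
$$E(a,c):=\langle z_{a-j}-z_a,\ v_{a-c}-v_a\rangle,\qquad e_j:=j\varepsilon^2/\rho.$$
We fix $j$ and count the indices $a$ to which it is assigned.

*Case 1: $i\le\beta j/12$.* Put $Q_a=q(p_a,p_{a-j})$. A direct expansion gives
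$$q(p_{a-c},p_{a-j})-Q_a=\langle z_{a-c}-z_a,\ v_{a-c}-v_{a-j}\rangle-E(a,c).$$
The inner product on the right has modulus at most $2c\varepsilon^2/\rho$. Lemma 2(1) gives
$$0\le q(p_{a-c},p_{a-j})\le Q_a+Q_{a-c}+4c\varepsilon^2/\rho.$$
Therefore $|E(a,c)|\le Q_a+Q_{a-c}+6c\varepsilon^2/\rho$. For $c<i$, the last term is at most $\beta e_j/2$.

By (9), the mean of $Q$ then exceeds $\beta e_j/4$ on some interval of indices, of length $1$ or $i$, that ends at $a$. Select such intervals greedily from right to left. This yields disjoint intervals covering all the indices $a$ of this case. By (6), $\sum_aQ_a\le je_j/2$. Hence there are at most $2j/\beta$ such indices.

*Case 2: $i>\beta j/12$.* Let $n_j$ be the number of indices $a$ in this case. Since $|E(a,c)|\le2e_j$, inequality (9) shows that each of them has at least $i\beta/4\ge\beta^2j/48$ values $c<2j$ with
$$|E(a,c)|\ge\beta e_j/2. \tag{10}$$
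Let $s=s(j)$ be the scale in $[2j/\rho,4j/\rho)$. Whenever (10) holds, the triple $(p_a,p_{a-j},p_{a-c})$ satisfies (T1) and (T2) for every $t\in[s,2s]$.

Suppose first that $s\notin\mathscr E$. Let $\eta(a,c)$ be the sum of the three values of $q$ in this triple. By the definition of $\theta_s=\theta_s(\varepsilon,D)$,
$$s^2\varepsilon^3\le\theta_sD\,\eta(a,c).$$
By (6), the sum of $\eta(a,c)$ over all $a\in I'$ and $c<2j$ is at most $12j^3\varepsilon^2/\rho$. Summing over the pairs $(a,c)$ that satisfy (10), we get
$$n_j\cdot\frac{\beta^2j}{48}\cdot\frac{4j^2\varepsilon^3}{\rho^2}\le\theta_sD\,\frac{12j^3\varepsilon^2}\rho,\qquad\text{so}\qquad n_j\lesssim\theta_s\frac{\rho D}\varepsilon.$$

Suppose next that $s\in\mathscr E$. Inequality (10) implies $\|v_{a-c}-v_a\|\ge\beta\varepsilon/2$. By (6), the sum of $\|v_{a-c}-v_a\|^2$ over all $a\in I'$ and $c<2j$ is at most $8j^3\varepsilon^2$. Thus $n_j\lesssim j^2\le(\rho s)^2$. Moreover, $1/\rho\le s\le128D/\varepsilon$ by (5).

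Distinct values of $j$ give distinct scales. Summing over $j\le J$, and using (5) and Proposition 1, completes the proof. □

**Theorem 1** *Let $\{T_\pi\}$ be a semi-algebraic family of monotone operators on $\mathbb R^N$. There are constants $K$ and $M$, depending only on the family, with the following property. For every $\pi$ and $\bar z$, there is a set $\Omega\subset(0,\infty)$ of at most $M$ elements such that (3) holds for every $\rho>0$, every orbit of $T_\pi$ and every $k\ge1$.*

*Proof* Let $\Omega=\{1/s:s\in\mathscr E\}$, and assume $v_k\ne0$. Apply Proposition 2 to the blocks of Lemma 1(2). A scale $s=1/\sigma$ contributes to block $l$ only if $\sigma\le\rho$ and $2^l\le128\sigma R_k/\|v_k\|$. Summing over $l$ gives
$$k\le c\Big(\frac{\rho R_k}{\|v_k\|}+\sum_{\sigma\in\Omega,\ \sigma\le\rho}\frac{\rho^2}{\sigma^2}\log^+\frac{128\,\sigma R_k}{\|v_k\|}\Big)$$
for a constant $c$. One of the at most $M+1$ terms in the bracket is at least $k/c'$, where $c'=c(M+1)$.

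If it is the first term, then $\|v_k\|\le c'\rho R_k/k$. Otherwise $\|v_k\|\le128\,\sigma R_k\,2^{-k\sigma^2/(c'\rho^2)}$ for some $\sigma\in\Omega$ with $\sigma\le\rho$. In both cases (3) follows. □

**Corollary 1** *For every $n$ there are $K$ and $M$ such that the conclusion of Theorem 1 holds for the saddle operator of every problem (1) of order $n$, with any number of constraints. Moreover:*

1. *If $\bar z$ is a primal–dual solution, then $R_k=\|z_0-\bar z\|$.*
2. *If $\bar z=z_0$, then, whether or not a solution exists,*
$$\frac{\rho R_k}k\le\inf\Big\{\|v\|+\frac{2\rho}k\|z-z_0\|\ :\ v\in T(z)\Big\}.$$
3. *We have $\|v_k\|\le(M+1)K\rho R_k/k$ unless some $\sigma\in\Omega$ satisfies*
$$\frac\rho k<\sigma\le\rho\min\Big\{1,\sqrt{\frac{K\ln k}k}\Big\}.$$

*Proof* After an orthogonal change of $\mathbf y$, at most $m_0=n(n+1)/2+1$ rows of $(\mathscr A,\mathbf b)$ are nonzero. The other coordinates of $\mathbf y_k$ are constant. Deleting them leaves $\|v_k\|$ unchanged and does not increase $R_k$. Adding zero rows if necessary, we may assume $m=m_0$. The saddle operators then form one semi-algebraic family, with $\pi=(h,C,\mathscr A,\mathbf b)$.

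If $v\in T(z)$, then $z=\mathscr P(z+v/\rho)$. Hence $\|z_i-z\|\le\|z_{i-1}-z\|+\|v\|/\rho$, which gives items 1 and 2.

Outside the range in item 3, each term of the sum in (3) is at most $\rho/k$. □

For fixed $k$, the exceptional values of $\rho$ in item 3 lie in the intervals $[\sigma,k\sigma)$, $\sigma\in\Omega$. These have total logarithmic measure at most $M\ln k$.

Theorem 1 also applies to the fixed-point residual of Douglas–Rachford splitting on semi-algebraic families of problems, since that method is an instance of (4) with $\rho=1$ [11].

**Remark 2** The bound passes to the inexact iterates $\tilde z_k$ of [7, Algorithm 2] when a solution $\bar z$ exists. Each subproblem is a variational inequality whose map is strongly monotone with modulus $\rho$, and Lipschitz with constant $L\le h+\rho+\|\mathscr A\|_2$. For such problems, the distance from any point to the solution is at most $(1+L)/\rho$ times the natural residual [20]. This is the inequality postulated in [7, Remark 1].

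The stopping rule of [7] therefore makes the errors $\epsilon_k=\|\tilde z_k-\mathscr P\tilde z_{k-1}\|$ decay geometrically. Let $l=\lfloor k/2\rfloor$, and let $v_i$ denote the residuals of the exact orbit started at $\tilde z_l$. Nonexpansiveness gives
$$\rho\|\tilde z_k-\mathscr P\tilde z_k\|\le\|v_{k-l+1}\|+2\rho\sum_{i>l}\epsilon_i.$$
The first term obeys (3), with radius at most $\|\tilde z_0-\bar z\|+\sum_i\epsilon_i$.

## 6 Explicit constants

In this section all implied constants are absolute, and $K$ denotes a sufficiently large absolute constant. For three points $p^0,p^1,p^2$ of the graph, not necessarily distinct, let
$$Q:=\sum_{i<l}q(p^i,p^l),\qquad U:=\sum_{i<l}\|v^i-v^l\|^2.$$

**Theorem 2** *Let $T$ be monotone on a Euclidean space, and let $0<\sigma\le\rho$. Suppose that any three of the points $p_1,p_2,\dots$ of an orbit satisfy*
$$|\langle z^1-z^0,v^2-v^0\rangle|\le3Q+U/\sigma. \tag{11}$$
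*Then $\|v_k\|\le KR_k\rho^2/(\sigma k)$ for all $k\ge1$, and*
$$\|v_k\|\le KR_k\Big(\frac\rho k+\sigma\exp\Big(-\frac{k\sigma^2}{K\rho^2}\Big)\Big)\qquad\text{for all }k\ge\frac{\rho^2}{\sigma^2}. \tag{12}$$

*Proof* Put $\omega=\rho/\sigma\ge1$. Let $I$ be an $(\varepsilon,D)$-block with $\tau$ elements. For $a\in I'$ and dyadic $j\le J/2$, let $d_j(a)=u_j(a)-u_{2j}(a)$. Then
$$2d_j(a)=\frac\rho j(2z_{a-j}-z_a-z_{a-2j})=\frac1j\sum_{c<j}(v_{a-c}-v_{a-j-c}).$$
Taking the inner product of these two expressions gives
$$4\|d_j(a)\|^2=\frac\rho{j^2}\sum_{c<j}\langle2z_{a-j}-z_a-z_{a-2j},\ v_{a-c}-v_{a-j-c}\rangle.$$
Each inner product on the right is a signed sum of four terms of the form bounded in (11). All of them have $p^0=p_{a-j}$ and involve only indices in $[a-2j,a]$.

Fix $c$ and one of the four terms, and sum over $a$. By (6), the values of $Q$ sum to $\lesssim j^2\varepsilon^2/\rho$. By (6) and $\|v_a\|\le\varepsilon$, the values of $U$ sum to $\lesssim\varepsilon^2\min\{j^2,\tau\}$. Hence
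$$\sum_{a\in I'}\|d_j(a)\|^2\lesssim\varepsilon^2\big(j+\omega\min\{j,\tau/j\}\big).$$
On the other hand, $\sum_jd_j(a)=v_a-u_J(a)$ has norm at least $3\varepsilon/8$, by (5). The triangle inequality in $\ell^2(I')$, followed by summation of the geometric series in $j$, gives
$$\tau\lesssim J+\omega\min\{J,\sqrt\tau\}.$$
In particular,
$$\tau\lesssim\omega\rho D/\varepsilon\qquad\text{and}\qquad\tau\lesssim\rho D/\varepsilon+\omega^2. \tag{13}$$

Assume $v_k\ne0$. Summing the first estimate over the blocks of Lemma 1(2) proves the first assertion.

Now use the first estimate for the blocks with $\varepsilon\ge\sigma R_k$, and the second for the others. For an absolute constant $c$, we obtain
$$k\le c\Big(\frac{\rho R_k}{\|v_k\|}+\omega^2+\omega^2\log^+\frac{\sigma R_k}{\|v_k\|}\Big).$$
If $k>3c\omega^2$, then the first or the third term in the bracket is at least $k/(3c)$, and (12) follows. If $\omega^2\le k\le3c\omega^2$, the first assertion gives $\|v_k\|\lesssim\sigma R_k$, which implies (12) after enlarging $K$. □

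### 6.1 Linear programming

Consider $\min\{\mathbf c^T\mathbf x:A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$ with $A\ne0$. Its saddle operator is defined as in Sect. 2, with the nonnegative orthant as the cone. Let
$$\sigma(A):=\min\{\sigma_{\min}(A_B):\ \text{the columns of }A_B\text{ are linearly independent}\}.$$

We use Dikin's theorem [9]; see also [12]. For any positive weights, the weighted least-norm solution $\hat{\mathbf x}$ of a consistent system $A\mathbf x=\mathbf g$ is a convex combination of its basic solutions. In particular, $\|\hat{\mathbf x}\|\le\|\mathbf g\|/\sigma(A)$.

**Corollary 2** *For every $\mathbf b$, $\mathbf c$ and $z_0$, Theorem 2 applies with $\sigma=\min\{\rho,\sigma(A)\}$.*

*Proof* Take three points of the graph, with components $(\mathbf x^i,\mathbf y^i,\mathbf s^i)$. Write $\Delta_i$ for the difference between point $i$ and point $0$. Then
$$\langle\Delta_1z,\Delta_2v\rangle=-\langle\Delta_1\mathbf x,\Delta_2\mathbf s\rangle-\langle A\Delta_1\mathbf x,\Delta_2\mathbf y\rangle+\langle A\Delta_2\mathbf x,\Delta_1\mathbf y\rangle. \tag{14}$$
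For $\zeta>0$, let $\bar{\mathbf x}=\sum_i\mathbf x^i+\zeta\mathbf 1$ and $\bar{\mathbf s}=\sum_i\mathbf s^i+\zeta\mathbf 1$. Componentwise, $|\Delta_i\mathbf x|\le\bar{\mathbf x}$ and $|\Delta_i\mathbf s|\le\bar{\mathbf s}$. Also, $Q_\zeta:=\langle\bar{\mathbf x},\bar{\mathbf s}\rangle$ tends to $Q$ as $\zeta\to0$. The first term in (14) has modulus at most $Q_\zeta$.

Let $\hat{\mathbf x}$ minimize $\sum_r(\bar s_r/\bar x_r)x_r^2$ subject to $A\mathbf x=A\Delta_1\mathbf x$. Since $\Delta_1\mathbf x$ is feasible, the minimum is at most $Q_\zeta$. The weighted Cauchy–Schwarz inequality then gives $|\langle\hat{\mathbf x},\Delta_2\mathbf s\rangle|\le Q_\zeta$.

Let $v_x$ and $v_y$ denote the two components of $v$. We have $A^T\Delta_2\mathbf y=-\Delta_2v_x-\Delta_2\mathbf s$ and $A\Delta_1\mathbf x=\Delta_1v_y$. Dikin's theorem yields
$$|\langle A\Delta_1\mathbf x,\Delta_2\mathbf y\rangle|=|\langle\hat{\mathbf x},A^T\Delta_2\mathbf y\rangle|\le Q_\zeta+\|\Delta_1v_y\|\,\|\Delta_2v_x\|/\sigma(A).$$
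The last term in (14) is bounded symmetrically. Adding the three bounds and letting $\zeta\to0$ gives (11). □

For example, if $A$ is totally unimodular of rank $r$, then $\sigma(A)\ge1/r$. Indeed, each $A_B$ contains a nonsingular square submatrix with the same number of columns, whose inverse has entries in $\{0,\pm1\}$. On solvable network flow problems, therefore,
$$\|v_k\|\le K(1+\rho r)\,\frac{\rho\|z_0-z^*\|}k\qquad\text{for every }k\ge1.$$

### 6.2 Nondegenerate semidefinite programs

**Corollary 3** *Suppose that an orbit for (1) satisfies, for all $k\ge1$,*
$$\|X_k\|_2\le\alpha,\qquad\|S_k\|_2\le\gamma,\qquad\|\mathbf w\|\le\chi\|X_k\,\mathscr A^T\mathbf w\|\quad\text{for all }\mathbf w\in\mathbb R^m.$$
*Then Theorem 2 applies with*
$$1/\sigma=\max\{1/\rho,\ 2\chi\alpha+2\chi^2\alpha(\alpha h+\gamma)\}.$$

The last hypothesis is a quantitative form of primal nondegeneracy [1]. Strict complementarity is not required.

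*Proof* Use the notation of the previous proof. We have
$$\mathscr A^T\Delta_i\mathbf y=h\Delta_iX-\Delta_iv_X-\Delta_iS,\qquad X^0S^0=0,\qquad\|X^0S^i\|^2\le\alpha\gamma\,X^0\bullet S^i.$$
Multiplying the first identity by $X^0$ gives
$$\|\Delta_i\mathbf y\|\le\chi\big(\alpha\sqrt U+(\alpha\sqrt h+\sqrt{\alpha\gamma})\sqrt Q\big).$$
The analogue of (14) has the additional term $h\,\Delta_1X\bullet\Delta_2X$. This term and $\Delta_1X\bullet\Delta_2S$ together have modulus at most $Q$. The other two terms together have modulus at most
$$2\sqrt U\max_i\|\Delta_i\mathbf y\|\le Q+\big(2\chi\alpha+2\chi^2\alpha(\alpha h+\gamma)\big)U.$$
This proves (11). □

Consider the constraint $\operatorname{diag}(X)=\mathbf 1$, which occurs in the max-cut relaxation and in the nearest correlation matrix problem. Once $\|v_k\|\le1/2$, all diagonal entries of $X_k$ lie in $[1/2,3/2]$. From that iterate onwards, Corollary 3 applies with
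$$\chi=2,\qquad\alpha=3n/2,\qquad\gamma=h\alpha+\|C\|_2+\|z^*\|+\|z_0-z^*\|+1/2.$$

## 7 Lower bounds

**Proposition 3** *Let $A\ne0$, $\sigma=\min\{\rho,\sigma(A)\}$ and $k\ge\rho^2/\sigma^2$. Let $W_k$ be the supremum of $\|v_k\|/\|z_0-z^*\|$ over all solvable linear programs with matrix $A$, all their primal–dual solutions $z^*$ and all $z_0\ne z^*$. Then, with $K$ absolute,*
$$\frac14\Big(\frac\rho k+\sigma e^{-k\sigma^2/(2\rho^2)}\Big)\le W_k\le K\Big(\frac\rho k+\sigma e^{-k\sigma^2/(K\rho^2)}\Big).$$

*Proof* The upper bound is Corollary 2 with $\bar z=z^*$. For the lower bound we use two instances.

First, let $\mathbf a_1$ be a nonzero column of $A$, and let $\mathbf u=\mathbf a_1/\|\mathbf a_1\|$. Take $\mathbf b=\rho\mathbf u/k$ and $\mathbf c=A^T\mathbf u+\mathbf s^*$, where $s_1^*=0$ and the other entries of $\mathbf s^*$ equal $\|A\|_2$. The point
$$z^*=\Big(\frac{\rho}{k\|\mathbf a_1\|}\mathbf e_1,\ \mathbf u\Big)$$
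is a solution. Its norm is at most $\sqrt2$, because $k\ge\rho/\sigma\ge\rho/\|\mathbf a_1\|$.

Starting from $z_0=0$, the iterates are $z_i=(0,i\mathbf u/k)$ for $i\le k$, and $\|v_k\|=\rho/k$. Hence $W_k\ge\rho/(\sqrt2k)$. This suffices when $\sigma=\rho$, since $e^{-k/2}\le1/k$.

Second, suppose $\sigma=\sigma(A)$. Let $B$ attain the minimum, with unit singular vectors satisfying $A_B\xi=\sigma\psi$ and $A_B^T\psi=\sigma\xi$. Extend $\xi$ by zeros outside $B$. Let $\mathbf x^*$ equal $1+\|A\|_2$ on $B$ and zero elsewhere, and let $\mathbf c$ equal zero on $B$ and $1+\|A\|_2$ elsewhere. Put $\mathbf b=A\mathbf x^*$ and $z^*=(\mathbf x^*,0)$.

Substitution in (4) shows that
$$z_k=z^*+(\alpha_k\xi,\ \gamma_k\psi),\qquad\alpha_k+\mathrm i\gamma_k=(1+\mathrm i\sigma/\rho)^{-k},$$
is an orbit. It has $\|z_0-z^*\|=1$, and its residual is (2). Thus $W_k\ge\sigma e^{-k\sigma^2/(2\rho^2)}$. Combining the two bounds proves the claim. □

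**Example 1** In Corollary 1, necessarily $M\ge n(n+1)/2$.

Take $h=0$, $C=0$, an invertible $\mathscr A$ and $\mathbf b=\mathscr A(2I)$. Let $\bar z=(2I,0)$. As in the second instance above, each singular value $\sigma'$ of $\mathscr A$ gives an orbit with $R_k=1$ and residual (2). For $\rho=\sigma'\sqrt k$, this residual exceeds $\sigma'/2$.

Letting $k\to\infty$ in (3), we find $\sigma\in\Omega$ such that
$$\frac\sigma{\sigma'}\exp\Big(-\frac{\sigma^2}{K\sigma'^2}\Big)\ge\frac1{2KM}.$$
Hence $\sigma/\sigma'$ lies in a compact subinterval of $(0,\infty)$ that depends only on $K$ and $M$. Sufficiently separated singular values therefore require distinct elements of $\Omega$.

**Example 2** For SDP, no bound $\|v_k\|\le\kappa\|z_0-z^*\|/k$ can hold with $\kappa$ depending only on $\mathscr A$ and $\rho$.

Take $n=2$, $h=0$ and $\mathscr AX=X_{11}$. For $\sigma\in(0,1]$, let $\mathbf g=(\sqrt\sigma,\sqrt{1-\sigma})^T$, and let $\mathbf u$ be a unit vector orthogonal to $\mathbf g$. Put $C=\Lambda\mathbf u\mathbf u^T$, with $\Lambda>0$, and $b=2\sigma$. Then $z^*=(2\mathbf g\mathbf g^T,0)$ is a solution. Start from $z_0=(3\mathbf g\mathbf g^T,0)$.

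In each strongly convex proximal subproblem, $C\bullet X\ge0$ is a penalty that vanishes exactly on the ray spanned by $\mathbf g\mathbf g^T$. As $\Lambda\to\infty$, the maps $\mathscr P$ therefore converge pointwise to the proximal map of the problem restricted to this ray. They are nonexpansive, so their $k$-th iterates converge as well.

The restricted problem is a linear program with $A=(\sigma)$, and its residual is (2). Take $k\ge\rho^2$ and $\sigma=\rho/\sqrt k$. For large $\Lambda$ we obtain $\|v_k\|\ge\rho/(2\sqrt k)$, while $\|z_0-z^*\|=1$.

In particular, the set $\Omega$ in (3) cannot be chosen as a function of $\mathscr A$ alone.

## 8 Conclusions

On every SDP, the residual of the PPM with fixed regularization is bounded by a term of order $1/k$ plus boundedly many terms of the kind produced by singular values of a linear system. The constants and the number of terms depend only on the order of the matrix variable. For linear programs, and for SDPs with bounded and uniformly nondegenerate iterates, the late phase is controlled by one explicit number and by absolute constants.

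These results count outer iterations in exact arithmetic, and they do not remove the $k^{-1/2}$ worst case inside the exceptional bands. For general SDP we give neither explicit values of $K$ and $M$ nor an efficient way to compute $\Omega$. It remains open whether $K$ can be taken polynomial in $n$.
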